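# Abstention in Strategic Classification: A Short Pointwise Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that may abstain has an extra defense against agents who manipulate their features. Alkarmi, Huang and Liu modeled this situation as a Stackelberg game. They observed that optimal abstention cannot hurt the principal, and argued that for an informative classifier the optimal strategic rule never abstains strictly less than the non-strategic one. We prove this comparison theorem in one paragraph, with a stronger conclusion: the strategic rule abstains almost everywhere that the non-strategic rule does. The proof charges each loss to the agent's true feature and shows that, in the only nontrivial case, the non-strategic rule attains a pointwise lower bound. It needs neither post-response densities nor a comparison of best responses. We also identify a null-set exception to the original statement and shorten the analysis of the uniform case study.

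## 1 Introduction

People adapt to the algorithms that judge them. A malware author can repackage a program until a detector passes it, and an applicant can tailor a file to a screening rule. The operator may respond by sending doubtful cases to a human reviewer, but that choice also changes who finds manipulation worthwhile.

Strategic classification, formalized by Hardt et al. [5], treats such interactions as games in which the principal moves first. Without abstention, and for outcome-monotonic costs, Milli et al. [8] showed that there is an optimal strategic threshold at least as high as the non-strategic one. In a separate line of work without manipulation, Chow [2] showed that one should abstain when the conditional loss of a prediction exceeds the cost of abstaining.

Alkarmi, Huang and Liu [1] combined the two models and stated three general theorems. The first says that the option to abstain cannot hurt. It holds because never abstaining is feasible, and we claim no simplification of that argument. The substantial result is their comparison of strategic and non-strategic abstention (Theorem 3.3, with the preparatory Theorem 3.2), which we take as the main theorem. Their proofs construct the post-response density and the preimages of the best-response map. They then partition the agents by their behavior under two rules and estimate an integral over each part. Later work treats multi-level and sequential models [6,7] and learning adversaries [4]. We know of no other proof of the comparison theorem.

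Our findings are the following.

1. Theorems 3.2 and 3.3 of [1] each follow in a few lines from one formula for the loss of a single agent. The conclusion "does not abstain strictly less" improves to "abstains at least as much, almost surely".
2. If a difference at a single point counts as abstaining strictly less, as in [1], the original statement can fail because of points that almost no agent can reach. Our proof covers every instance in which that statement is true.
3. The same formula gives the loss comparison of [1] under a weaker assumption on the classifier, and gives the case-study loss in closed form.

Describing a rule by the set of agents who can reach its acceptance region is a standard device [3,5,8]. The use of informativeness to carry the inequality "positive prediction costs more than abstention" from one point to another is from [1, Appendix A.2]. The simplification comes from applying that inequality to all agents at once, which leaves no manipulation to analyze under the non-strategic rule.

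Section 2 sets up the game. Section 3 proves the three theorems, numbered as in [1], and one extension. Section 4 revisits the uniform case study, and Section 5 concludes. The appendices contain counterexamples and case-study calculations, which the proofs of the theorems do not use.

## 2 Problem Formulation

We use the model of [1]. An agent has a true feature $x\in\mathcal X\subseteq\mathbb R^d$ and a label $y\in\{0,1\}$, drawn from a distribution $\mathcal D$. A classifier $f:\mathcal X\to\{0,1\}$ is fixed. The principal announces an abstention function $r:\mathcal X\to\{0,1\}$, where $r=0$ means abstaining. The agent then reports a feature $\hat x$ that maximizes

$$U(z\mid x)=f(z)r(z)-\gamma\,\mathrm{dist}(z,x).$$

Here $\gamma>0$, and $\mathrm{dist}$ is nonnegative and vanishes exactly when $z=x$.

Predicting $i$ costs $l(i,y)\in[0,1]$, with $l(0,0)=l(1,1)=0$. Abstaining costs $c\in[0,1]$. In the *constrained* problem the principal minimizes

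$$L(r)=\mathbb E\big[\,l(f(\hat x),y)\,r(\hat x)+c\,(1-r(\hat x))\,\big].$$

We write $\bar r^*$ for a minimizer. The *unconstrained* problem is the same with $\hat x=x$.

Let $\eta(x)=p(y=1\mid x)$. The conditional losses of predicting 1 and of following $f$ are

$$L_1(x)=l(1,0)\,(1-\eta(x)),\qquad L_f(x)=\mathbb E[\,l(f(x),y)\mid x\,].$$

They agree where $f=1$. The unconstrained solution is Chow's rule $r^*(x)=\mathbf 1\{L_f(x)\le c\}$. On a truthful agent it pays

$$m(x)=\min\{L_f(x),c\}.$$

The space $\mathcal X$ and the functions $f,r,\eta,\mathrm{dist}$ are Borel. We complete $\mathcal D$, so that projections of Borel sets are measurable. No density is assumed.

## 3 Optimal Abstention for a Fixed Classifier

We first record what a single agent costs the principal, and then compare abstention functions agent by agent.

### 3.1 Agent's Best Response

Say that $x$ can *afford* $z$ if $\gamma\,\mathrm{dist}(z,x)\le1$. Every agent can afford its own feature. Define the set of *winners* under $r$ by

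$$W_r=\{x:\ x\text{ can afford some }z\text{ with }f(z)r(z)=1\}.$$

A winner reports such a point and receives a positive decision. Which point it reports will not matter, and indifferent agents move, as in [1, Section 3.1]. Every other agent would lose by moving, so it reports truthfully.

### 3.2 Principal's Loss and the Value of Abstention

Conditioning on the true feature gives $L(r)=\mathbb E[\ell_r(x)]$, where

$$\ell_r(x)=\begin{cases}L_1(x), & x\in W_r,\\ L_f(x)\,r(x)+c\,(1-r(x)), & x\notin W_r.\end{cases}\tag{1}$$

In particular,

$$x\notin W_r\ \Longrightarrow\ \ell_r(x)\ge m(x),\quad\text{with equality if }r(x)=r^*(x).\tag{2}$$

**Theorem 3.1.** *For all $f$, $\mathcal D$ and $c$, the loss $L(\bar r^*)$ is at most the loss without abstention.*

*Proof* (as in [1]). The game without abstention is the game with $r\equiv1$, and $L(\bar r^*)\le L(1)$ by optimality. ∎

### 3.3 Strategic vs. Non-Strategic Abstention

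The next result settles the negatively classified points.

**Theorem 3.2.** *Given any $r$, let $\tilde r$ equal $r$ on $\{f=1\}$ and $r^*$ on $\{f=0\}$. Then $\ell_{\tilde r}\le\ell_r$ everywhere. In particular, if $r$ is optimal for the constrained problem, so is $\tilde r$.*

*Proof.* Since $f\tilde r=fr$, the two rules have the same winners. By (1), their losses can differ only at a non-winner $x$ with $f(x)=0$. There, (2) gives $\ell_{\tilde r}(x)=m(x)\le\ell_r(x)$. ∎

Following [1], call $f$ *informative* if, for all $x,z\in\mathcal X$,

$$\eta(x)\ge\eta(z)\iff f(x)\ge f(z).$$

Call a point *reachable* if the agents who can afford it have positive probability. For example, every point is reachable if the features have full support and $\mathrm{dist}$ is continuous.

**Theorem 3.3.** *Let $f$ be informative, and let $\bar r^*$ be an optimal constrained abstention function that equals $r^*$ on $\{f=0\}$. Then $\bar r^*\le r^*$ almost surely, and also at every reachable point.*

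*Proof.* Let $Z=\{\bar r^*=1,\ r^*=0\}$, a subset of $\{f=1\}$. If $Z$ is empty we are done, so take $z\in Z$. Since $f(z)=1$, informativeness gives $\eta(x)\le\eta(z)$ for all $x$. Since also $r^*(z)=0$,

$$L_1(x)\ \ge\ L_1(z)\ >\ c\ \ge\ m(x)\qquad\text{for all }x.\tag{3}$$

Thus $r^*$ abstains on all of $\{f=1\}$. It therefore has no winners, and $\ell_{r^*}=m$. On the other hand, (1)–(3) give $\ell_{\bar r^*}\ge m$ everywhere, strictly on $W_{\bar r^*}$. Optimality of $\bar r^*$ forces $W_{\bar r^*}$ to have probability zero. This set contains $Z$ and every agent who can afford a point of $Z$. Hence $Z$ has probability zero and contains no reachable point. ∎

Put simply, anticipating manipulation is never a reason to accept a prediction that Chow's rule would decline.

The conclusion stated in [1] is $\bar r^*\not>r^*$, which leaves open that the two rules are incomparable. If $>$ requires a difference on a set of positive probability, this conclusion is immediate from Theorem 3.3. The proof in [1] requires a difference at only one point. However, it ends with $L(\bar r^*)\ge L(r^*)$, which does not contradict optimality when the losses tie. The following result, proved in Appendix A.1, says exactly when this matters.

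**Proposition 3.1.** *Let $f$ be informative. If some unreachable point $z$ has $f(z)=1$ and $r^*(z)=0$, then the single-point form of [1, Theorem 3.3] is false. Otherwise it is true, and in fact $\bar r^*\le r^*$ everywhere.*

### 3.4 A Weaker Assumption on the Classifier

Informativeness is restrictive, since for a binary $f$ it makes $\eta$ constant on each class. The brevity of the method does not depend on this. Call $f$ *ordered* if $\eta(x)\le\eta(z)$ whenever $f(x)=0$ and $f(z)=1$. Every classifier that thresholds $\eta$ is ordered. For such classifiers, the nested-set argument of Milli et al. [8, Theorem 3.1] adapts to give the inequality at which the proof in [1] ends.

**Theorem 3.4.** *If $f$ is ordered and $r\ge r^*$, then $\ell_r\ge\ell_{r^*}$ everywhere, strictly on $W_r\setminus W_{r^*}$. Hence $L(r)\ge L(r^*)$, strictly if that set has positive probability.*

*Proof.* We have $W_{r^*}\subseteq W_r$. The losses agree on $W_{r^*}$, and (2) gives $\ell_r\ge m=\ell_{r^*}$ outside $W_r$. An agent $x\in W_r\setminus W_{r^*}$ can afford some $z$ with $f(z)=1$; choose $z=x$ if $f(x)=1$. Since $x\notin W_{r^*}$, we have $r^*(z)=0$. Therefore

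$$\ell_r(x)=L_1(x)\ge L_1(z)>c\ge m(x)=\ell_{r^*}(x).\qquad∎$$

Taking $r\equiv1$ sharpens Theorem 3.1 for ordered classifiers: Chow's rule, which ignores manipulation, already does as well as never abstaining, at every true feature. Ties are possible under this weaker assumption, and the conclusion of Theorem 3.3 can then fail (Appendix A.2).

## 4 Case Study: Uniform Features in One Dimension

We now apply (1) to the example of [1, Section 4]. Let $x$ be uniform on $\mathcal X=[-2,2]$, with $l(0,1)=l(1,0)=1$ and $\mathrm{dist}(z,x)=(z-x)^2$. Let $f(x)=\mathbf 1\{x\ge0\}$ and $K=\gamma^{-1/2}$. The principal chooses among the rules $r_T(x)=\mathbf 1\{|x|\ge T\}$ with $T\in[0,2]$, and we write $L(T)=L(r_T)$. The winners are

$$W_{r_T}=[T-K,2]\cap\mathcal X.\tag{4}$$

Proofs for this section are in Appendix B.

### 4.1 The Optimal Threshold and Expected Manipulation

Suppose first that $y=\mathbf 1\{x\ge0\}$. Let $E(T)=\mathbb E\big[|\hat x-x|\,\mathbf 1\{x<0\}\big]$ be the expected manipulation by unqualified agents. Write $u_+=\max\{u,0\}$ and $s(T)=\min\{2,(K-T)_+\}$.

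**Proposition 4.1.** *The unqualified agents who manipulate have probability $s(T)/4$, and*

$$L(T)=\frac{s(T)+c\,(2T-K)_+}{4},\qquad E(T)=\frac{s(T)\,(2T+s(T))}{8}.$$

*If $K\ge4$, every threshold has loss $1/2$. If $K<4$, every optimal threshold is at least $K/2$. In that case $\min\{K,2\}$ is optimal for $c\le1/2$, $K/2$ is optimal for $c\ge1/2$, and every threshold between them is optimal for $c=1/2$.*

Substituting these thresholds, and $T=0$ for no abstention, recovers the case-by-case formulas of [1]. Deterrence can also be read off. For $K<4$, an optimal threshold has $s(T)\le K/2<s(0)$, so fewer unqualified agents manipulate. For $K\le2$, it also has $E(T)=(K^2-T^2)_+/8<E(0)$.

### 4.2 Noisy Labels

The simulations in [1] use $y=\mathbf 1\{x+\epsilon>0\}$, where $\epsilon$ is independent centered Gaussian noise. Let $\sigma>0$ be its standard deviation and $\Phi$ the standard normal distribution function. Chow's rule then has threshold $T^*=\sigma\Phi^{-1}(1-c)$ whenever this number is positive. The classifier is ordered but not informative, so we use Theorem 3.4.

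**Proposition 4.2.** *Suppose $0<T^*\le2$. Then $L(T)\ge L(T^*)$ for all $0\le T<T^*$, strictly if $K<T^*+2$.*

Thus, when $K<T^*+2$, no optimal strategic threshold lies below the non-strategic one. This agrees with the ordering observed numerically in [1].

## 5 Conclusion

The comparison theorem of Alkarmi, Huang and Liu reduces to one observation. If Chow's rule declines any positive prediction of an informative classifier, it declines them all, so nobody manipulates and every agent costs as little as possible. This gives a short proof, a stronger conclusion and an exact account of the exceptional instances. For ordered classifiers, a similar argument shows that abstaining less than Chow's rule never helps. We have not characterized the optimal rules in that wider class.

## References

1. Alkarmi, L., Huang, Z., Liu, M.: When in doubt, abstain: The impact of abstention on strategic classification. arXiv:2510.13327 (2025)
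2. Chow, C.K.: On optimum recognition error and reject tradeoff. IEEE Transactions on Information Theory 16, 41–46 (1970)
3. Cohen, L., Mansour, Y., Moran, S., Shao, H.: Learnability gaps of strategic classification. arXiv:2402.19303 (2024)
4. Gaikwad, M.: Information design against gaming and learning adversaries. arXiv:2609.31643 (2026)
5. Hardt, M., Megiddo, N., Papadimitriou, C., Wootters, M.: Strategic classification. In: ITCS (2016). arXiv:1506.06980
6. Huang, Z., Alkarmi, L., Liu, M.: Multi-level strategic classification: Incentivizing improvement through promotion and relegation dynamics. arXiv:2602.11439 (2026)
7. Huang, Z., Alkarmi, L., Liu, M.: Sequential strategic classification with multi-stage selective classifiers. arXiv:2605.04202 (2026)
8. Milli, S., Miller, J., Dragan, A.D., Hardt, M.: The social cost of strategic classification. In: FAT* (2019). arXiv:1808.08460

## A Supplement to Section 3

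### A.1 Proof of Proposition 3.1

Suppose there is no such point. Every point of the set $Z$ in the proof of Theorem 3.3 has $f=1$ and $r^*=0$, and is unreachable. So $Z$ is empty.

Suppose instead that such a point $z$ exists. Then (3) holds, so $fr^*\equiv0$ and every rule has expected loss at least $\mathbb E[m]$. Let $r$ equal $r^*$ except that $r(z)=1$. Its winners are the agents who can afford $z$, and they form a null set containing $z$. Outside this set, $\ell_r=m$ by (2). Hence $r$ is optimal, agrees with $r^*$ on $\{f=0\}$, and satisfies $r>r^*$ in the single-point sense. ∎

This case does occur. Take $\mathcal X=\{0,1\}$ with all mass at $0$, zero-one loss and squared distance. Let $f(x)=x$, $\eta(x)=x/2$, $c=1/4$ and $\gamma=2$. Then $z=1$ is unreachable, with $f(1)=1$ and $r^*(1)=0$.

### A.2 Ties for Ordered Classifiers

Let $x$ be uniform on $\{0,1\}$ and $y=x$, with zero-one loss and squared distance. Take $f\equiv1$, which is ordered, and let $c=3/4$ and $\gamma=1/2$. Then $r^*(x)=x$.

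Each agent can afford both points, so every rule $r\not\equiv0$ has loss $1/2$. The rule $r\equiv0$ has loss $3/4$. Thus $r\equiv1$ is optimal, although it exceeds $r^*$ on a set of probability $1/2$.

## B Supplement to Section 4

### B.1 Proof of Proposition 4.1

By (4), the unqualified winners form the interval $[-s(T),0)$. Each moves to $T$ and costs $1$. The non-winners on whom the principal abstains form $(-T,T-K)$, of length $(2T-K)_+$, and each costs $c$. All other agents are classified correctly. This gives the stated probability and $L(T)$, while $E(T)=\frac14\int_{-s(T)}^0(T-x)\,dx$ gives the last formula.

If $K\ge4$, then $s(T)=2$ and $2T\le K$, so $L(T)=1/2$. If $K<4$, then $4L(T)=s(T)>K/2=4L(K/2)$ for $T<K/2$. The function $4L$ has slope $2c-1$ from $K/2$ to $\min\{K,2\}$, and slope $2c\ge0$ afterwards. The claims about optimal thresholds follow. ∎

### B.2 Proof of Proposition 4.2

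Here $\eta(x)=\Phi(x/\sigma)$ is increasing, so $f$ is ordered. Also $L_f(x)=\Phi(-|x|/\sigma)$, so $r^*=r_{T^*}$. For $T<T^*$ we have $r_T\ge r^*$, and Theorem 3.4 applies. By (4), the additional winners form $[T-K,T^*-K)\cap\mathcal X$. This set has positive length when $K<T^*+2$. ∎
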